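# The Local Workload of Inexact FedADMM: A Tight $\kappa^{3/4}$ Bound for Two Clients with a Common Fixed Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact FedADMM lets a client stop training once the residual of its subproblem has dropped by a factor $\sigma$. Song, Wang and Zuazua proved convergence for $\sigma$ below an explicit threshold and reported large savings in local work. We determine how far such savings can go. We consider two fully participating clients with a common fixed penalty and server memory at most one. Their losses are smooth and strongly convex, with a large condition number $\kappa$. For every penalty and every $\sigma$ below the threshold, we construct high-dimensional losses on which any randomized first-order local solver needs $\Omega(\kappa^{3/4}\log(1/\varepsilon))$ gradient evaluations to reach and keep relative accuracy $\varepsilon\le\kappa^{-1/2}$. The solver may reuse everything that either client has ever computed. An explicit solver attains this order at the best penalty. Thus the inexactness criterion costs a factor of order $\kappa^{1/4}$ over accelerated gradient descent, and no warm start, quasi-Newton memory or recycling strategy can recover it.

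## 1. Introduction

Federated learning (FL) trains a shared model on data that remain with the clients. Its cost consists of communication rounds and local computation. This paper studies how much local computation a stopping criterion makes unavoidable.

### 1.1. Background

In federated versions of the alternating direction method of multipliers (FedADMM), each client minimizes an augmented Lagrangian in every round. Song et al. (2025) let the client stop as soon as its residual is at most $\sigma$ times the residual at its previous local model. This test descends from Yue et al. (2018) and Glowinski et al. (2022). For smooth, $c$-strongly convex losses and penalty $\beta$, the resulting method, FedADMM-In, converges whenever $\sigma<\sqrt{2c}/(\sqrt{2c}+\sqrt\beta)$. Its purpose is to reduce the local workload, and the evidence for this reduction is experimental.

### 1.2. Current Challenges

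Let the gradients be $s$-Lipschitz and put $\kappa=s/c$. With $\beta=\sqrt{cs}$, exact ADMM needs about $\sqrt\kappa$ rounds per digit of accuracy (Giselsson and Boyd, 2017). An accelerated method needs about $\kappa^{1/4}$ gradients per subproblem. Up to logarithms, the product is $\kappa^{3/4}$.

Sadiev et al. (2022) proved an upper bound with this exponent for a related primal-dual method, improving the exponent $1$ of ProxSkip (Mishchenko et al., 2022). Recent work on relative-error federated methods also counts the workload round by round (Dai et al., 2026).

Such products are only upper bounds. For arbitrary local solvers and an optimized penalty, the best lower bounds known to us are the general ones of order $\sqrt\kappa$ (Nemirovski and Yudin, 1983; Arjevani and Shamir, 2015). Accelerated gradient descent attains that order (Nesterov, 2004).

### 1.3. Research Motivations

One could reasonably hope to close this gap with a better local solver. The subproblems of a client differ only in a linear term, so every gradient computed in one round remains valid in all later rounds. Moreover, the iterates move slowly and can be extrapolated. A lower bound has to defeat every way of using these facts. It cannot come from the difficulty of finding the minimizer, because about $\sqrt\kappa$ gradients suffice for that.

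### 1.4. Main Contributions

Our theorems concern two fully participating clients, a common fixed penalty, server memory $\delta\in[0,1]$, large $\kappa$, small $\varepsilon$ and unrestricted dimension.

1. For every penalty and every tolerance allowed by Song et al. (2025), all randomized first-order solvers need $\Omega(\kappa^{3/4}\log(1/\varepsilon))$ gradients. For $\beta\ge\sqrt{cs}$, this also holds for the modified test used in their experiments.
2. For every $\beta\ge\sqrt{cs}$ and a suitable allowed tolerance, an explicit solver for the original test matches our lower bound up to an absolute constant. The least possible workload is therefore $\Theta(\kappa^{3/4}\log(1/\varepsilon))$.
3. For any tolerance below an absolute constant, the original test forces $\Omega(\min\{\sqrt\kappa/\sigma,\kappa^{3/4}\}\log(1/\varepsilon))$ gradients. A sharper convergence theorem could thus give the optimal order only by admitting tolerances bounded away from zero.

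### 1.5. Organization

Section 2 specifies the algorithm and the cost model. Section 3 states the results, Section 4 describes the hard examples, and Section 5 concludes. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Federated Learning

We minimize $\frac12(f_1+f_2)$ over $\mathbb R^n$ and denote the minimizer by $z^*$. A bar over an iterate denotes its average over the clients.

**Assumption 2.1.** Each $f_i$ is $c$-strongly convex and has an $s$-Lipschitz gradient.

### 2.2. FedADMM-In

Fix $\beta>0$ and $\delta\in[0,1]$, and start from $u_i^0=z^0$ and $\lambda_i^0=0$. The gradient of client $i$'s subproblem is

$$e_i^k(u)=\nabla f_i(u)-\lambda_i^k+\beta(u-z^k).\tag{2.1}$$

Once the clients have chosen $u_i^{k+1}$, round $k+1$ ends with

$$\lambda_i^{k+1}=\lambda_i^k-\beta(u_i^{k+1}-z^k),\qquad (1+\delta)z^{k+1}=\bar u^{k+1}-\bar\lambda^{k+1}/\beta+\delta z^k.\tag{2.2}$$

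The local models must pass the test

$$\|e_i^k(u_i^{k+1})\|\le\sigma\|e_i^k(u_i^k)\|.\tag{2.3}$$

The range of tolerances in Song et al. (2025, Theorem 3.3) is

$$0<\sigma<\frac{\sqrt{2c}}{\sqrt{2c}+\sqrt\beta}.\tag{2.4}$$

Their Remark 3.4 proposes the modified test

$$\|e_i^k(u_i^{k+1})\|\le\sigma\|e_i^k(z^k)\|.\tag{2.5}$$

### 2.3. Local Solvers and Their Workload

A *solver* is any randomized procedure that accesses the losses through queries $u\mapsto(f_i(u),\nabla f_i(u))$ and supplies local models that pass the test in every round. It may query anywhere at any time. Its memory, its arithmetic and the exchange of information between clients are unlimited. Each round includes a query at the accepted point, since the test is evaluated there.

Set

$$R=\|z^0-z^*\|+\frac1s\max_i\|\nabla f_i(z^*)\|,\qquad K=\max\Big\{\frac\beta c,\frac s\beta\Big\}\ge\sqrt\kappa.$$

Let $T_\varepsilon$ be the least $T$ such that $\|z^k-z^*\|\le\varepsilon R$ for all $k\ge T$. The *workload* $N_\varepsilon$ is the number of queries made to the busier client by the end of round $T_\varepsilon$. Both quantities are infinite if no such $T$ exists.

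## 3. The Local Workload of FedADMM-In

### 3.1. A Lower Bound for All Solvers

**Theorem 3.1.** *There are absolute constants $C,\kappa_0,\sigma_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $\beta>0$, $\delta\in[0,1]$ and $0<\varepsilon\le\kappa^{-1/2}$. Suppose that $\sigma$ satisfies (2.4) or $0<\sigma\le\sigma_0$, and put $\hat\sigma=\max\{\sigma,\sqrt{c/\beta}\}$.*

*Then there are a dimension, a starting point and a random pair of losses satisfying Assumption 2.1 such that every solver for (2.3) has, with probability at least $9/10$,*

$$N_\varepsilon\ge\frac1C\Big(K+\frac1{\hat\sigma}\sqrt{\frac{Ks}{\beta}}\Big)\log\frac1\varepsilon.\tag{3.1}$$

*If $\beta\ge\sqrt{cs}$ and $\sigma$ satisfies (2.4), the same holds for (2.5).*

The proof is in Appendix A.2. Under (2.4) we have $\hat\sigma\le\sqrt{2c/\beta}$, so (3.1) has order $(K+\sqrt{K\kappa})\log(1/\varepsilon)$. The third contribution in Section 1.4 follows from $Ks/\beta\ge\kappa$ and $K\ge\sqrt\kappa$.

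### 3.2. A Matching Local Solver

Starting each subproblem at the previous local model leads to an extra factor $\log(1/\sigma)$ in the usual estimate. We remove it by also trying an extrapolated starting point. Extrapolation is a classical device; Poon and Liang (2019) apply it to the outer ADMM iterates.

Let $N=\lceil3\sqrt{1+s/\beta}\,\rceil$. A *block* consists of $N$ steps of Nesterov's method followed by $N$ steps of the method OGM-G of Kim and Fessler (2021), both applied to the current subproblem. This combination is due to Nesterov et al. (2021) and is also used by Sadiev et al. (2022).

> **Algorithm 1.** Local solver of client $i$ in round $k$, with $u_i^{-1}=u_i^0$.
>
> 1. Take the two candidates $u_i^{k-1}$ and $2u_i^{k-1}-u_i^{k-2}$.
> 2. Replace each candidate by the output of one block started there.
> 3. If a candidate passes the test (2.3) for this round, return it as $u_i^k$. Otherwise go to step 2.

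**Theorem 3.2.** *There are absolute constants $C,\sigma_1>0$ with the following property. Let Assumption 2.1 hold with $\kappa\ge4$. Let $\beta\ge\sqrt{cs}$, $\delta\in[0,1]$, $0<\varepsilon\le1/K$ and $\sigma=\sigma_1\sqrt{c/\beta}$. Then $\sigma$ satisfies (2.4), and Algorithm 1 gives*

$$T_\varepsilon\le CK\log\frac1\varepsilon,\qquad N_\varepsilon\le C\big(K+\sqrt{K\kappa}\big)\log\frac1\varepsilon.$$

The proof is in Appendix A.3. Since $K=\sqrt\kappa$ at $\beta=\sqrt{cs}$, the two theorems give the following conclusion.

**Corollary 3.3.** *Let $\kappa$ be large and $\varepsilon\le\kappa^{-1/2}$. For two clients and the test (2.3), the least worst-case workload over all $\beta>0$, $\delta\in[0,1]$, tolerances (2.4) and solvers is $\Theta(\kappa^{3/4}\log(1/\varepsilon))$.*

**Remark 3.4.** The lower bound extends to any even number of equally weighted clients that all run the same deterministic local solver on their own data. Giving $f_1$ to half of them and $f_2$ to the others reproduces a two-client run.

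## 4. Hard Examples

Dividing the losses and multipliers by $\beta$ leaves the models, the tests, $R$ and $K$ unchanged. From now on we therefore take $\beta=1$.

### 4.1. Setups

Write points as $(t,x)\in\mathbb R\times\mathbb R^d$, take $z^0=(1,0)$, and set

$$\begin{aligned}
f_1(t,x)&=\tfrac{a_1}2t^2-bt+\tfrac12x^\top Ax-\psi(t,x),\\
f_2(t,x)&=\tfrac{a_2}2t^2+bt+\tfrac12\|x\|^2.
\end{aligned}\tag{4.1}$$

*Example 1: Large penalty.* If $cs\le1$, then $K=1/c$. We take $a=2/K$, $a_1=a_2=a$ and $b=0$.

*Example 2: Small penalty.* If $cs>1$, then $K=s$. We take $a=K/2$, $a_1=b=a$ and $a_2=2a$.

*The coupling term.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. We use

$$\psi(t,x)=\theta\sum_{j=1}^J\rho_j^2\,\chi\Big(\frac{t-\tau_j}{\omega_j}\Big)\sin\Big(\frac{q_j^\top x}{\rho_j}\Big),\tag{4.2}$$

where

$$\tau_j=e^{-2M}\Big(1-\frac{15M}K\Big)^j,\qquad \omega_j=\frac{3M\tau_j}K,\qquad \rho_j=\sqrt a\,\omega_j.$$

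The absolute constants $M,\theta$, the number $J$, the vectors $q_j$ and the random matrix $A$ are chosen in Appendix A.2. Only $A$ is unknown to the solver. We also allow $d=0$, in which case $x$ is absent and $\psi=0$.

### 4.2. Outline of the Analysis

In both examples, the $t$-coordinate of client 1 eventually changes by a relative amount $O(1/K)$ per round, whatever the solver does. On its way to zero it must therefore visit about $K\log(1/\varepsilon)$ windows $|t-\tau_j|\le\omega_j$.

In the $j$-th window, passing the test amounts to solving $Ax=q_j$ to constant accuracy. The right-hand sides are orthogonal, and the costs of these systems add up. The solver may know from the start that $z^*=0$, since all of this work goes into passing the test.

## 5. Conclusions

For two clients with a common fixed penalty and tolerances (2.4), the optimal workload of FedADMM-In is $\Theta(\kappa^{3/4}\log(1/\varepsilon))$. Reusing information across rounds cannot improve the exponent. This is a worst-case statement and is consistent with savings on particular datasets.

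We have not treated client-dependent or adaptive penalties, partial participation, or the test (2.5) for $\beta<\sqrt{cs}$. Nor do we claim that (3.1) is tight for each individual $\beta<\sqrt{cs}$.

## A. Appendix

### A.1. Notations and Optimality Conditions

We keep $\beta=1$ and write $\|x\|_A=(x^\top Ax)^{1/2}$. The letter $C$ denotes absolute constants that may change from line to line. Define

$$\xi_i^k=\nabla f_i(u_i^k)-\lambda_i^k,\qquad r_i^k=u_i^k-z^k,\qquad \tilde r_i^k=\nabla f_i(z^k)-\nabla f_i(u_i^k).$$

By (2.1) and (2.2),

$$e_i^k(u_i^{k+1})=\xi_i^{k+1},\qquad e_i^k(u_i^k)=\xi_i^k+r_i^k,\qquad e_i^k(z^k)=\xi_i^k+\tilde r_i^k.\tag{A.1}$$

For the losses (4.1), we write $u_i^k=(t_i^k,x_i^k)$. Subscripts $t$ and $x$ denote the two components of any other vector.

### A.2. Proof of the Lower Bound

The first lemma shows that the costs of many linear systems add up. Its proof uses the conditioning argument for Wishart matrices of Braverman et al. (2020). For lower bounds on a single system, see also Dereziński et al. (2026).

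**Lemma A.1.** *Let $s>0$, let $\nu\ge2$ and $J\ge1$ be integers, and put $h=s/(32\nu^2)$. There are a dimension $d$, vectors $q_1,\dots,q_J\in\mathbb R^d$ and a random symmetric matrix $A$ with*

$$hI\preceq A\preceq\tfrac s2I,\qquad \|q_j\|_{A^{-1}}\le1,$$

*such that the following holds. Suppose that a randomized algorithm adaptively multiplies $A$ by at most $J\nu/4$ vectors, and let $W$ be their span. With probability at least $9/10$, some $j$ satisfies $\|Ax-q_j\|_{A^{-1}}\ge1/2$ for all $x\in W$.*

*Proof.* Let $p\to\infty$ through multiples of $\nu$, and put $d=(1-1/\nu)p$. Let $S=XX^\top$, where $X\in\mathbb R^{d\times p}$ has independent $\mathcal N(0,1/p)$ entries. We use three standard facts.

- The singular values of $X$ lie within $\sqrt{d/p}+o(1)$ of $1$, in probability (Davidson and Szarek, 2001, Theorem II.13).
- The variable $p/(S^{-1})_{jj}$ has law $\chi^2_{p-d+1}$, so $(S^{-1})_{jj}\to\nu$ in probability (Muirhead, 1982, Theorem 3.2.12).
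- Let $S'$ be Wishart on a subspace $U$, with $p'$ degrees of freedom and scale $I/p$, and let $w\in U$ be a unit vector. Then $\pi=w^\top S'w$ has law $\chi^2_{p'}/p$. Given $\pi$, the vector $S'w/\pi-w$ has law $\mathcal N(0,I/(p\pi))$ on $U\cap w^\perp$. The matrix $S'-S'ww^\top S'/\pi$ is independent of $S'w$ and is Wishart on $U\cap w^\perp$, with $p'-1$ degrees of freedom and the same scale (Muirhead, 1982, Theorem 3.2.10).

Run the algorithm on a fixed multiple of $S$, and fix its random seed. We may assume that it makes exactly $\lfloor J\nu/4\rfloor$ orthonormal queries $w_l$, since orthogonalizing and padding can only enlarge $W$.

Let $\Pi_l$ be the $S$-orthogonal projector onto the span of the first $l$ queries. Let the columns $v_1,\dots,v_J$ of $V_0$ be the first coordinate vectors. Define

$$S_l=S(I-\Pi_l),\quad V_l=S_lS^{-1}V_0,\quad \pi_l=w_l^\top S_{l-1}w_l,\quad g_l=S_{l-1}w_l/\pi_l-w_l.$$

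One Gram–Schmidt step in the $S$-inner product gives

$$S_l=S_{l-1}-\frac{S_{l-1}w_lw_l^\top S_{l-1}}{\pi_l},\qquad V_l=V_{l-1}-(w_l+g_l)b_l^\top,\qquad b_l=V_{l-1}^\top w_l.$$

The first $l-1$ answers determine $S\Pi_{l-1}$ and $V_{l-1}$. Given these answers, the next one is therefore equivalent to $S_{l-1}w_l$. By induction and the third fact, $S_{l-1}$ is conditionally Wishart on the orthogonal complement of the earlier queries, with $p-l+1$ degrees of freedom. Hence, in probability and uniformly over algorithms,

$$\pi_l\to1,\qquad \|g_l\|^2\to1-1/\nu,\qquad \|V_{l-1}^\top g_l\|=o(1)\|V_{l-1}\|.$$

Since $g_l\perp w_l$,

$$V_l^\top V_l=V_{l-1}^\top V_{l-1}-(1-\|g_l\|^2)b_lb_l^\top-V_{l-1}^\top g_lb_l^\top-b_lg_l^\top V_{l-1}.$$

It follows inductively that the operator norms satisfy $\|V_l\|\le1+o(1)$.

The total error

$$\sum_j\|(I-\Pi_l)S^{-1}v_j\|_S^2=\operatorname{tr}\big(V_0^\top S^{-1}S_lS^{-1}V_0\big)$$

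starts at $J\nu+o(1)$. Query $l$ lowers it by $\|b_l\|^2/\pi_l\le1+o(1)$. With probability tending to one, some summand is thus at least $\nu/2$ at the end.

Finally, condition on the event that $(4\nu^2)^{-1}I\preceq S\preceq4I$ and $(S^{-1})_{jj}\le2\nu$ for all $j\le J$. Its probability tends to one. Put $A=sS/8$ and $q_j=\sqrt{s/(16\nu)}\,v_j$. The stated bounds on $A$ and $q_j$ hold, and

$$\min_{x\in W}\|Ax-q_j\|_{A^{-1}}^2=\frac1{2\nu}\min_{x\in W}\|x-S^{-1}v_j\|_S^2.$$

Taking $p$ large proves the lemma. ∎

The second lemma controls every run that passes the test.

**Lemma A.2.** *There are absolute constants $M,h_0\ge1$ and $\sigma_0\in(0,1/2]$ such that the following holds for all sufficiently large $\kappa$. Consider (4.1) with $hI\preceq A\preceq\frac s2I$ and $h\ge h_0$. Let $\psi$ be any $C^2$ function with $\nabla\psi(z^0)=0$ and*

$$|\partial_t\psi|\le\frac{a|t|}K,\qquad \|\nabla_x\psi\|_{A^{-1}}\le\frac{\sqrt a\,|t|}K,\qquad \pm\nabla^2\psi\preceq\tfrac12\operatorname{diag}(a,A).\tag{A.2}$$

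*Consider a run in one of these cases:*

- *(i) either example, the test (2.3), and $\sigma\le\sigma_0$;*
- *(ii) Example 1, the test (2.5), and $\sigma$ as in (2.4);*
- *(iii) Example 2 with $d=0$, the test (2.3), and $\sigma$ as in (2.4).*

*Then there are numbers $y_k>0$ with $y_0=1$ such that*

$$|y_k-y_{k-1}|\le My_k/K\quad(k\ge1),\qquad \|z^k\|\ge y_k/8\quad(k\ge K).\tag{A.3}$$

*In cases (i) and (ii), we also have, for $k\ge K$,*

$$|t_1^k-y_k|\le\frac{My_k}K,\qquad \|Ax_1^k-\nabla_x\psi(u_1^k)\|\le M(1+\sigma\sqrt K)\frac{\sqrt a\,y_k}K.\tag{A.4}$$

*Proof.* We repeatedly absorb terms with coefficient $C\sigma_0$, $Ch_0^{-1/2}$ or $CK^{-1/2}$ into the left-hand side. This determines $\sigma_0$, $h_0$ and the lower limit on $\kappa$.

**Step 1: Discounted maxima.** Put $\sigma'=\sigma/(1-\sigma)$ and $\gamma=\max\{0.9,(1+\sigma)/2\}$. In all cases $\sigma'\le\sqrt K$; in case (iii) this follows from $\sigma'<\sqrt{2c}\le\sqrt s$. Hence $1-\gamma\ge1/(4\sqrt K)$.

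Fix $k$. For a sequence $Y$, write

$$[Y]=[Y]_k=\max_{0\le j\le k}\gamma^{k-j}\|Y^j\|.$$

An omitted client index means that we also maximize over the clients, and $[Y]_A$ uses the $A$-norm. Note that $\gamma^k\le[t]$.

We have $\|\xi_i^0\|\le3a$. Iterating (2.3) by means of (A.1), and using $\sigma/(\gamma-\sigma)\le2\sigma'$, gives

$$\max_{1\le j\le k}\gamma^{k-j}\|\xi_i^j\|\le4\sigma a\gamma^k+2\sigma'[r_i],\qquad [\xi_i]\le4a\gamma^k+2\sigma'[r_i].\tag{A.5}$$

Under (2.5), the same estimates hold with $\tilde r_i$ in place of $r_i$.

Next, for $\alpha\in\{1/2,1\}$, consider the recursion

$$\ell^j=\ell^{j-1}+\zeta^{j-1}-\phi^j,\qquad (1+\delta)\zeta^j=\alpha(\phi^j-\ell^j)+\delta\zeta^{j-1}+\eta^j.\tag{A.6}$$

Its characteristic equation is $\delta(\mu-1)^2+\mu(\mu-1+\alpha)=0$. Real roots lie in $[0,1-\alpha]$, and nonreal roots have modulus $\sqrt{\delta/(1+\delta)}\le2^{-1/2}$. Its $2\times2$ matrix has bounded entries, so the $j$-th power has norm at most $C\,0.8^j$. Thus, in any norm,

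$$[\ell]+[\zeta]\le C\big([\phi]+[\eta]+\gamma^k\|\ell^0\|+\gamma^k\|\zeta^0\|\big).\tag{A.7}$$

**Step 2: Estimates that do not use the test.** We have $x_2-\lambda_{2,x}=\xi_{2,x}$. Hence $(\lambda_{1,x},z_x)$ satisfies (A.6) with $\alpha=1/2$, $\phi=x_1$, $\eta=\xi_{2,x}/2$ and zero initial values. Also,

$$2\lambda_{2,x}^j=\lambda_{2,x}^{j-1}+z_x^{j-1}-\xi_{2,x}^j.$$

Therefore

$$[\lambda_x]+[z_x]+[r_x]\le C([x_1]+[\xi_{2,x}]).\tag{A.8}$$

Put $G=\sqrt a\,[t]/K$. Take $A^{-1}$-norms in the identity $Ax_1-\nabla_x\psi(u_1)=\lambda_{1,x}+\xi_{1,x}$, and use (A.2) and (A.8). After absorption,

$$[x_1]\le[x_1]_A\le2G+Ch^{-1/2}[\xi],\qquad [\lambda_x]+[r_x]\le C(G+[\xi]).\tag{A.9}$$

For the $t$-components, put $l_1=\lambda_{1,t}+b$ and $l_2=\lambda_{2,t}-b$. These obey the same updates as the multipliers, and

$$|l_i-a_it_i|\le a|t_i|/K+\|\xi_i\|.\tag{A.10}$$

**Step 3: Example 1.** Let $y_j=z_t^j+\bar l^j/(1+\delta)$. The updates give

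$$t_i^j=z_t^{j-1}+l_i^{j-1}-l_i^j,\qquad z_t^j-z_t^{j-1}=\frac{\bar l^{j-1}-2\bar l^j}{1+\delta},\qquad y_j-y_{j-1}=-\frac{\bar l^j}{1+\delta}.$$

Together with (A.10) and $a=2/K$, these imply

$$[r_t]+[t-y]+[l]\le C([t]/K+[\xi]).\tag{A.11}$$

We claim that

$$[\xi]\le\frac CK\big(\gamma^k+(\sigma+K^{-1/2})[t]\big).\tag{A.12}$$

In case (i), insert (A.9) and (A.11) into (A.5) and absorb $C\sigma[\xi]$. In case (ii), we have $\sigma\le\sqrt{2/K}\le\sigma_0$. If $d=0$, then $\|\tilde r_i\|\le\|r_i\|$ and the same argument applies.

For case (ii) with $d>0$, note that $\sigma\sqrt s\le\sqrt2$, and put

$$B=G+\gamma^k/K+(h^{-1/2}+K^{-1/2})[\xi].$$

By (A.9) and (A.11), $[x_1]_A+\sqrt a\,[r_t]\le CB$. By (A.8),

$$[\tilde r_2]\le a[r_t]+[r_x]\le C(B+[\xi_{2,x}]).$$

Since $\xi_{2,x}^0=0$, (A.5) yields $[\xi_{2,x}]\le C\sigma B$ and then $[\xi_2]\le CB$. Applying (A.7) in the $A$-norm gives

$$[z_x]_A\le C\big([x_1]_A+\sqrt s\,[\xi_{2,x}]\big)\le CB.$$

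As $0\preceq\nabla^2f_1\preceq\frac32\operatorname{diag}(a,A)\preceq sI$, we have

$$[\tilde r_1]\le C\sqrt s\,\big(\sqrt a\,[r_t]+[x_1]_A+[z_x]_A\big)\le C\sqrt s\,B.$$

So $[\xi_1]\le CB$ by (A.5). Absorbing the last term of $B$ proves (A.12).

Combining (A.11) and (A.12), we obtain

$$[t]\le2[y],\qquad |y_k-y_{k-1}|+|t_1^k-y_k|+|z_t^k-y_k|\le C[y]/K.\tag{A.13}$$

**Step 4: Example 2.** Let $y_j=(l_1^j-l_2^j)/(2a)$. Then

$$l_1=\bar l+ay,\qquad l_2=\bar l-ay,\qquad y_j-y_{j-1}=-(t_1^j-t_2^j)/K.$$

The pair $(\bar l,z_t)$ satisfies (A.6) with $\alpha=1$, $\phi=\bar t$ and $\eta=0$. Hence $[\bar l]+[r_t]\le C[t]$, and (A.5) gives

$$[\xi]\le C(K\gamma^k+\sigma'[t]).\tag{A.14}$$

In case (i), this uses (A.9), $G\le[t]$ and absorption. In case (iii), it is immediate because $r=r_t$.

It now follows from (A.10) that

$$[t_1-y]+[t_2+y/2]\le C\gamma^k+C(1+\sigma')[t]/K.\tag{A.15}$$

Since $\sigma'\le\sqrt K$ and $\gamma^k\le[y]$, we get $[t]\le C[y]$. Thus $|y_k-y_{k-1}|\le C[y]/K$ here as well.

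**Step 5: Conclusion.** In both examples $y_0=1$. Suppose that $[y]_{k-1}=y_{k-1}>0$. Then $[y]_k\le y_{k-1}+|y_k-y_{k-1}|$, so

$$|y_k-y_{k-1}|\le Cy_{k-1}/K\le(1-\gamma)y_{k-1}.$$

Hence $y_k\ge\gamma y_{k-1}$ and $[y]_k=y_k>0$. By induction this holds for all $k$, which proves the first part of (A.3).

In particular, $y_k\ge e^{-Ck/K}$. Since $\gamma^k\le e^{-k/(4\sqrt K)}$,

$$\gamma^k\le K^{-2}\min\{1,y_k\}\qquad(k\ge K).$$

Inserting this into (A.9) and (A.12)–(A.15) proves (A.4). For Example 1, the second part of (A.3) follows from (A.13).

For Example 2, fix $k\ge K$. When $\alpha=1$, (A.6) is unchanged if the constant $y_k/4$ is subtracted from both $\zeta$ and $\phi$. Moreover,

$$\max_{j\le k}\gamma^{k-j}|y_j-y_k|\le y_k\max_{m\ge0}e^{-m/(4\sqrt K)}\big(e^{Cm/K}-1\big)\le Cy_k/\sqrt K.$$

By (A.15), the shifted input $\bar t-y_k/4$ therefore has discounted maximum at most $Cy_k/\sqrt K$. Then (A.7) gives $|z_t^k-y_k/4|\le Cy_k/\sqrt K$, and so $\|z^k\|\ge y_k/8$. ∎

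We can now combine the two lemmas.

*Proof of Theorem 3.1.* Take $M,h_0,\sigma_0$ from Lemma A.2, and let $\kappa_0$ be large. Then $K$ is large and $\varepsilon$ is small.

**Choice of the parameters.** Suppose that $\|q_j\|_{A^{-1}}\le1$ for all $j$. Since $\tau_j-\tau_{j+1}=5\omega_j$, the terms of (4.2) have disjoint supports. They vanish near $t=0$ and $t=1$. On the $j$-th support,

$$\omega_j\le6Mt/K,\qquad |\partial_t\psi|\le C\theta a\omega_j,\qquad \|\nabla_x\psi\|_{A^{-1}}\le\theta\sqrt a\,\omega_j.$$

The second derivative of $\psi$ in a direction $(\dot t,\dot x)$ has modulus at most

$$C\theta\big(a\dot t^2+(q_j^\top\dot x)^2\big)\le C\theta\big(a\dot t^2+\|\dot x\|_A^2\big).$$

We can therefore fix an absolute constant $\theta\le1/2$ for which (A.2) holds. Put

$$\Lambda=\max\{h_0,\sigma_0^{-2},64\theta^{-2}\},\qquad \nu=\Big\lfloor\sqrt{\frac{s}{32\Lambda\hat\sigma^2K}}\Big\rfloor.$$

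The expression in parentheses in (3.1) is at most $CK(1+\nu)$. In both examples $z^*=0$ and $R\le3/2$. Thus (A.3) implies

$$y_k\ge e^{-Mk/K},\qquad\text{and}\qquad k<T_\varepsilon\ \text{ whenever }k\ge K\text{ and }y_k\ge13\varepsilon.\tag{A.16}$$

**The case $\nu\le1$.** Take $d=0$, so that Assumption 2.1 clearly holds. In Example 1, (2.4) implies $\sigma\le\sigma_0$. Hence one of the cases of Lemma A.2 always applies. By (A.16),

$$N_\varepsilon\ge T_\varepsilon\ge K\log(1/\varepsilon)/C.$$

**The case $\nu\ge2$.** Let $J$ be the largest integer with $\tau_J\ge13\varepsilon$. Then $J\ge K\log(1/\varepsilon)/C$. Take $A$ and $q_j$ from Lemma A.1. Since $\hat\sigma^2K\ge1$,

$$\Lambda\le\Lambda\hat\sigma^2K\le h\le s\le K.$$

In particular $\hat\sigma^2\le1/\Lambda$, so $\sigma\le\sigma_0$ and $2c\le1\le h$. Together with (A.2) and $2c\le a\le s/2$, this verifies Assumption 2.1. Case (i) or (ii) of Lemma A.2 applies.

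Suppose that $N_\varepsilon\le J\nu/4$, and fix $j\le J$. We have $y_{\lceil K\rceil}\ge e^{-2M}\ge\tau_j$. By (A.16), there is a last index $k$ with $y_k\ge\tau_j$, and it satisfies $K\le k<T_\varepsilon$.

Since $y_{k+1}<\tau_j$, (A.3) gives $y_k\le(1+M/K)\tau_j\le2\tau_j$. Then (A.4) gives $|t_1^k-\tau_j|\le\omega_j$. Consequently,

$$\nabla_x\psi(u_1^k)=\mu q_j,\qquad \mu=\theta\rho_j\cos(q_j^\top x_1^k/\rho_j).$$

The second part of (A.4) yields

$$\|Ax_1^k-\mu q_j\|_{A^{-1}}\le\frac{2M\hat\sigma\sqrt K}{\sqrt h}\cdot\frac{2\sqrt a\,\tau_j}K\le\frac{4\rho_j}{3\sqrt\Lambda}\le\frac{\theta\rho_j}6.$$

Hence $|q_j^\top x_1^k|\le\|x_1^k\|_A\le7\theta\rho_j/6\le\rho_j$, and so $\mu\ge\theta\rho_j/2$. We conclude that

$$\|A(x_1^k/\mu)-q_j\|_{A^{-1}}\le1/3.$$

A query to $f_1$ at $(t,x)$ can be answered from the single product $Ax$, and a query to $f_2$ needs no product. Since $u_1^k$ was queried, $x_1^k/\mu$ lies in the span of the first $\lfloor J\nu/4\rfloor$ multiplied vectors. This holds for every $j\le J$. By Lemma A.1, that event has probability at most $1/10$.

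Thus $N_\varepsilon>J\nu/4$ with probability at least $9/10$, which proves (3.1). ∎

### A.3. Proof of the Upper Bound

Here $c=1/K$, $s\le K$ and $\sigma=\sigma_1/\sqrt K$. We take $\sigma_1=1/4$, which satisfies (2.4).

For pairs $u=(u_1,u_2)$, we use $\|u\|^2=\frac12(\|u_1\|^2+\|u_2\|^2)$, and we identify a vector $z$ with $(z,z)$. Write $\Delta Y^k=Y^k-Y^{k-1}$. For $v=(\lambda,z)$, define the seminorm

$$\|v\|_H^2=\|\lambda+z\|^2+\delta\|z\|^2.$$

The updates (2.2) give

$$\Delta(\lambda+z)^k=-r^k,\qquad \bar r^k=\bar\lambda^k+\delta\Delta z^k.\tag{A.17}$$

Expanding $2\langle v^k,\Delta v^k\rangle_H$ therefore yields

$$\|v^k\|_H^2-\|v^{k-1}\|_H^2+\|\Delta v^k\|_H^2=-2\langle u^k,\lambda^k\rangle.\tag{A.18}$$

This is the standard ADMM energy identity; compare Song et al. (2025, Lemma A.1). It uses only the linear updates, so it also applies to the differences of the iterates.

We subtract $z^*$ from the models and $\nabla f_i(z^*)$ from the multipliers. This preserves (2.2), $r$ and $\xi$. Put $D_k=\|\Delta v^k\|_H$ and $F_k=\|\Delta^2v^k\|_H$. By (A.17) and (2.3), for $k\ge1$,

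$$D_k^2=\|r^k\|^2+\delta\|\Delta z^k\|^2,\qquad \|\xi^{k+1}\|^2\le2\sigma^2(D_k^2+\|\xi^k\|^2).\tag{A.19}$$

The next lemma bounds the number of rounds and shows that the second differences are small on average.

**Lemma A.3.** *Under the hypotheses of Theorem 3.2, every run passing (2.3) has $T_\varepsilon\le CK\log(1/\varepsilon)$. Moreover, define*

$$Q_k=D_k^2+2\langle\bar r^k,\xi^k\rangle+17\|\xi^k\|^2,\qquad \vartheta_k^2=\frac{F_k^2+\|\xi^{k-1}\|^2}{Q_{k-1}}.$$

*Then $Q_k>0$ for $1\le k<T_\varepsilon$, and $\sum_{2\le k<T_\varepsilon}\vartheta_k^2\le C\log(1/\varepsilon)$.*

*Proof.* Let $g^k=\lambda^k+\xi^k$ be the centered gradient. Strong convexity and cocoercivity give $2\langle u^k,g^k\rangle\ge(\|u^k\|^2+\|g^k\|^2)/K$. Hence

$$-2\langle u^k,\lambda^k\rangle\le-\frac{\|u^k\|^2+\|g^k\|^2}{2K}+2K\|\xi^k\|^2.$$

For $E_k=\|v^k\|_H^2+4K\|\xi^{k+1}\|^2$, it follows from (A.18) and (A.19) that

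$$E_{k-1}-E_k\ge\frac1{2K}\big(D_k^2+\|u^k\|^2+\|g^k\|^2+\|\xi^k\|^2\big)\ge\frac{E_k}{CK}.$$

The last step uses $\lambda=g-\xi$, $z=u-r$ and (A.19). The first inequality also shows that $\|z^k\|^2\le4KE_{k-1}$ and $Q_1\le CKE_0$. Since $E_0\le CK^2R^2$ and $\varepsilon\le1/K$, the bound on $T_\varepsilon$ follows.

Next, put $\phi^k=r^k-\bar r^k+\delta\Delta z^k$. By (A.17), $u^k=\bar\lambda^k+z^k+\phi^k$. Hence, for $k\ge2$,

$$\Delta u^k=-\bar r^k+\Delta\phi^k,\qquad \|\Delta\phi^k\|\le F_k,\qquad \|\Delta r^k\|\le F_k.\tag{A.20}$$

Apply (A.18) to the differences. Monotonicity of the gradients and (A.20) give

$$\begin{aligned}
D_k^2-D_{k-1}^2+F_k^2&\le2\langle\Delta u^k,\Delta\xi^k\rangle\\
&\le-2\langle\bar r^k,\xi^k\rangle+2\langle\bar r^{k-1},\xi^{k-1}\rangle+2F_k\big(2\|\xi^{k-1}\|+\|\xi^k\|\big).
\end{aligned}$$

By Young's inequality,

$$Q_k-Q_{k-1}\le-\tfrac12F_k^2-\|\xi^{k-1}\|^2+21\|\xi^k\|^2.$$

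We also have

$$\tfrac12(D_k^2+\|\xi^k\|^2)\le Q_k\le2D_k^2+18\|\xi^k\|^2.\tag{A.21}$$

With (A.19), this gives

$$Q_k\le(1+84\sigma^2)Q_{k-1}-\tfrac12\big(F_k^2+\|\xi^{k-1}\|^2\big).\tag{A.22}$$

Strong convexity of the average loss and (A.17) yield

$$c\|z^k\|\le s\|r^k\|+\|\bar\lambda^k\|+\|\xi^k\|\le CK\sqrt{Q_k}.$$

If $T=T_\varepsilon-1\ge1$, then $\|z^T\|>\varepsilon R$, so $Q_T>\varepsilon^2R^2/(CK^4)$. By (A.22), all earlier $Q_k$ are positive. Taking logarithms in (A.22) and summing, we obtain

$$\sum_{k=2}^T\vartheta_k^2\le168\sigma^2T+2\log(Q_1/Q_T)\le C\log(1/\varepsilon).$$

This proves the lemma. ∎

*Proof of Theorem 3.2.* Each subproblem is $1$-strongly convex and $L$-smooth, with $L=1+s$. From distance $D$ to its minimizer, $N$ steps of Nesterov's method leave an objective gap of at most $2LD^2/(N+1)^2$ (Beck and Teboulle, 2009, Theorem 4.4). From gap $\Gamma$, $N$ steps of OGM-G leave a squared gradient norm of at most $4L\Gamma/(N+1)^2$ (Kim and Fessler, 2021, Theorem 6.1).

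One block thus reduces the gradient norm, and hence the distance, to at most $D/2$. After $j\ge1$ blocks, both are at most $2^{-j}D$.

In round $k$, put $\eta_i=\|\xi_i^{k-1}+r_i^{k-1}\|$. The test asks for a gradient norm of at most $\sigma\eta_i$. The first candidate starts within distance $\eta_i$ of the minimizer. Every round therefore ends after at most $\lceil\log_2(1/\sigma)\rceil\le CK$ repetitions of step 2.

Call round $k$ *regular* if $3\le k<T_\varepsilon$ and $\vartheta:=\vartheta_k+\vartheta_{k-1}$ is below a small absolute constant. By Lemma A.3, only $C\log(1/\varepsilon)$ rounds up to $T_\varepsilon$ are not regular. They use at most $CK\log(1/\varepsilon)$ repetitions in total.

Now consider a regular round. For $j\in\{k-1,k\}$, (A.21) and $D_{j-1}\le D_j+F_j$ give

$$Q_{j-1}\le4D_j^2+18\vartheta_j^2Q_{j-1}.$$

Hence $Q_{k-1}\le8D_k^2$ and $Q_{k-2}\le16Q_{k-1}$.

Fix a client $i$. Strong convexity of its subproblem gives $\|\Delta u_i^k\|\le2\eta_i$. From (A.20) and the identities $\Delta z^k=\Delta u_i^k-\Delta r_i^k$ and $r_i^k=r_i^{k-1}+\Delta r_i^k$, we get

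$$\|\bar r^k\|+\|\Delta z^k\|+\|r_i^k\|\le C\big(\eta_i+\vartheta\sqrt{Q_{k-1}}\big).$$

There are two clients, so the other component of $r^k$ is $2\bar r^k-r_i^k$. Thus $D_k$ obeys the same bound. Since $Q_{k-1}\le8D_k^2$, absorption gives $\sqrt{Q_{k-1}}\le C\eta_i$.

By (A.20), the initial distance from the second candidate to the minimizer is at most

$$\|\Delta^2u_i^k\|+\|\xi_i^k\|\le C(F_k+F_{k-1})+\sigma\eta_i\le C(\vartheta+\sigma)\eta_i.$$

The round therefore uses at most $C+\log_2(1+\vartheta/\sigma)\le C(1+\vartheta^2/\sigma^2)$ repetitions. By Lemma A.3 and $\sigma^{-2}=16K$, the regular rounds also use at most $CK\log(1/\varepsilon)$ repetitions in total.

Each repetition costs at most $C\sqrt{1+s}$ queries, and $K\sqrt{1+s}\le K+\sqrt{K\kappa}$. This proves the theorem. ∎
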